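\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\Large\textbf{A Short Proof of the Characterization of\\ Conditional Maximum Likelihood Updating}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tang (2020) characterizes the conditional maximum likelihood rule (CML) by three axioms: independence of irrelevant signals, ratio consistency, and increased sensitivity after updating. The theorem concerns a max-min decision maker who faces finitely many states, at least three, and whose priors share a marginal over those states. We give a one-page proof of the full theorem. Any departure from CML is detected by one bet, and the axioms determine the value of that bet once a single atom of probability is moved from one signal to another. The proof uses no lemmas, no conditional probabilities and no separate treatment of null states. It uses two auxiliary sets of priors, and we show that one is not enough in general.
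\bigskip

\noindent\textit{Keywords}: ambiguous information; conditional maximum likelihood; max-min expected utility; axiomatization
\medskip

\noindent\textit{JEL Codes}: D01, D81
\end{abstract}

\section{Introduction}\label{sec_intro}
A decision maker (henceforth DM) may know the probability of every payoff-relevant state and still be unsure how signals are generated. For such a DM, \citet{tang} proposes the conditional maximum likelihood rule (henceforth CML). After signal $\theta$, the rule gives each state $s$ a weight $m(s)$, the largest probability that any prior assigns to $(s,\theta)$, and divides by the total weight $M\le 1$. Tang's main theorem considers max-min DMs with a finite state space of at least three states. It singles out CML by three axioms: independence of irrelevant signals (IIS), ratio consistency (RC), and increased sensitivity after updating (ISU).\medskip

This paper gives a simpler proof of that theorem. To see the idea, suppose that the DM has a posterior other than $m/M$. It underweights some state $s$ and overweights some state $t$. Consider the bet that wins $m(t)$ at $s$ and loses $m(s)$ at $t$. The bet is fair under CML, but this DM values it below zero.\medskip

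Now build new priors that give each state $u$ exactly the mass $m(u)$, keeping the original probability of $(u,\theta)$. An atom of size $1-M$ is left over, and we place it on a third state. If the atom is attached to a signal other than $\theta$, IIS says that the posteriors are the original ones. If it is attached to $\theta$, ISU makes the bet fair. By RC, the fairness of the bet cannot depend on which signal carries the atom. This is a contradiction.\bigskip

\noindent\textbf{Related Literature.}
The theorem is due to \citet{tang}, whose proof, in the December 2020 version, is the only earlier one we know. We keep three ideas from it: applying IIS and then RC to reach priors whose update is determined by ISU, letting a third state absorb the spare probability, and applying ISU to an act that pays only at unrealized signals. What we add is the one-atom construction and the reduction to a single bet. These replace Tang's rescaling of likelihoods and his analysis of sets of conditional posteriors.\medskip

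The max-min model is that of \citet{gs89}. Other updating rules for ambiguous beliefs include maximum likelihood \citep{gs93}, full Bayesian updating \citep{pires}, relative maximum likelihood \citep{cheng} and updating by proxy \citep{gp}. Normalizing the upper probabilities of single states is known, for belief functions, as the plausibility transformation \citep{cs}. From this literature we use only the max-min representation, which is already needed to define CML.\medskip

Sections \ref{sec_framework} and \ref{sec_model} give the definitions. Section \ref{sec_characterization} states the theorem and illustrates the argument. Section \ref{sec_discussion} compares the two proofs, and Section \ref{sec_conclusion} concludes. The complete proof of the theorem is Appendix A.

\section{Framework}\label{sec_framework}
\subsection{Preliminary}
We work in the framework of \citet{tang}. The state space $S$ is finite with $|S|\ge 3$, and the signal space $\Theta$ is countably infinite. Payoffs lie in an interval $\mathbb{K}\subseteq\mathbb{R}$ with nonempty interior. Acts are maps $f:S\to\mathbb{K}$, and extended acts are maps $f^*:S\times\Theta\to\mathbb{K}$. A payoff is identified with the corresponding constant map.\medskip

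We write $f^*|\theta$ for the act $f^*(\cdot,\theta)$, $\one_e$ for the indicator of a point or event $e$, and $\delta_e$ for the unit mass at a point $e$. The map $f[E]g$ equals $f$ on $E$ and $g$ elsewhere. Thus $y[s]z[t]w$ pays $y$ at $s$, $z$ at $t$, and $w$ at all other states.

\subsection{Evaluation Functions and Updating Rules}
A set $\mathcal{P}$ of distributions over $S\times\Theta$ is \textit{simple} if it is nonempty, convex and closed, its members are all supported in one finite set, and they have the same marginal on $S$. An \textit{extended evaluation function} $V$ and an \textit{evaluation function} $U$ are maps of the form
$$V(f^*)=\min_{p\in\mathcal{P}}\mathbb{E}_p(f^*),\qquad U(f)=\min_{q\in\mathcal{Q}}\mathbb{E}_q(f),$$
where $\mathcal{P}$ is simple and $\mathcal{Q}$ is a nonempty, convex and closed set of distributions over $S$. The representing sets are unique.\footnote{Tang introduces the two classes by behavioral conditions and passes to these representations before defining CML. Appendix B recalls why the descriptions coincide.} Let $\mathcal{V}$ be the class of extended evaluation functions, and let $\Theta_V$ be the set of signals that have positive probability under some prior of $V$.\medskip

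An \textit{updating rule} assigns an evaluation function $V_\theta$ to every $V\in\mathcal{V}$ and $\theta\in\Theta_V$. We call the members of the set representing $V_\theta$ the \textit{posteriors} of $V$ at $\theta$.\medskip

An increasing affine change of payoffs commutes with every minimum of expectations. It therefore preserves the representing sets and the axioms below, so we assume $[-1,1]\subseteq\mathbb{K}$ without loss of generality.

\section{Model}\label{sec_model}
Given $V\in\mathcal{V}$ represented by $\mathcal{P}$, and $\theta\in\Theta_V$, put
$$m(s)=\max_{p\in\mathcal{P}}p(s,\theta),\qquad M=\sum_{s\in S}m(s).$$
We have $M>0$ because $\theta\in\Theta_V$. We have $M\le 1$ because $m(s)$ is at most the common marginal probability of $s$.

\begin{definition}
CML is the updating rule under which $m/M$ is the only posterior of $V$ at $\theta$, for every $V\in\mathcal{V}$ and $\theta\in\Theta_V$.
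\end{definition}

\section{Characterization}\label{sec_characterization}
For $E\subseteq S\times\Theta$, write $V\approx^E W$ if $V(f^*[E]x)=W(f^*[E]x)$ for all extended acts $f^*$ and payoffs $x$. An evaluation function $U$ is \textit{strictly increasing} on $S'\subseteq S$ if $U(x[S']f)<U(y[S']f)$ for all acts $f$ and payoffs $x<y$. In Tang's three axioms, $V$ and $W$ range over $\mathcal{V}$.\medskip

\noindent\textbf{Independence of Irrelevant Signals (Axiom IIS).} If $\theta\in\Theta_V$ and $V\approx^{S\times\theta}W$, then $V_\theta=W_\theta$.\medskip

\noindent\textbf{Ratio Consistency (Axiom RC).} Let $\theta\in\Theta_V\cap\Theta_W$ and let $s\ne t$ be states. Suppose that $V\approx^{\{s,t\}\times\Theta}W$ and that $V_\theta$ and $W_\theta$ are strictly increasing on $\{s,t\}$. Then, for all payoffs $y,z,w$,
$$V_\theta(y[s]z[t]w)=w\iff W_\theta(y[s]z[t]w)=w.$$

\noindent\textbf{Increased Sensitivity after Updating (Axiom ISU).} Let $\theta\in\Theta_V$, $s\in S$ and $\epsilon>0$, and let $f^*$ and $g^*=f^*+\epsilon\one_{(s,\theta)}$ be extended acts. If $V(f^*)=V_\theta(f^*|\theta)$, then $V(g^*)\le V_\theta(g^*|\theta)$.

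\begin{theorem}[Tang, 2020]\label{thm_main}
In the framework of Section \ref{sec_framework}, CML satisfies axioms IIS, RC and ISU, and no other updating rule satisfies all three.
\end{theorem}

We illustrate the argument with the priors of Tang's Example 1. Let $S=\{s,t,r\}$. The first panel of Table 1 lists the priors of $V$, one for each $a\in[1,4]$. Here $m=(4,4,4)/15$, so the leftover atom has size $3/15$. The other two panels list the auxiliary priors, with the atom in bold.

\begin{center}
\textbf{Table 1} (in units of $1/15$)\medskip

\small
\begin{tabular}{|c|c|c|}\hline
$V$ & $\theta$ & $\eta$\\\hline
$s$ & $4$ & $1$\\\hline
$t$ & $a$ & $5-a$\\\hline
$r$ & $5-a$ & $a$\\\hline
\end{tabular}\quad
\begin{tabular}{|c|c|c|}\hline
$W^\eta$ & $\theta$ & $\eta$\\\hline
$s$ & $4$ & $0$\\\hline
$t$ & $a$ & $4-a$\\\hline
$r$ & $5-a$ & $a-1+\mathbf{3}$\\\hline
\end{tabular}\quad
\begin{tabular}{|c|c|c|}\hline
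$W^\theta$ & $\theta$ & $\eta$\\\hline
$s$ & $4$ & $0$\\\hline
$t$ & $a$ & $4-a$\\\hline
$r$ & $5-a+\mathbf{3}$ & $a-1$\\\hline
\end{tabular}
\end{center}

In the last panel, each entry of the $\eta$ column vanishes for some $a$. ISU then prevents any state from losing probability when $\theta$ is observed, so the posterior is the marginal $(4,4,7)/15$. An even-odds bet on $s$ against $t$ is therefore fair. The last two panels share the rows $s$ and $t$, and RC carries fairness to the middle panel. The first two panels share the $\theta$ column, and IIS carries it to $V$.

\section{Discussion}\label{sec_discussion}
\subsection{Comparison with the Original Proof}
Tang's proof rests on a proposition and three lemmas. The argument in Appendix A dispenses with three parts of it.\medskip

First, his Lemma 1 proves that the conclusion of RC is equivalent to the equality of two sets of posteriors conditioned on a pair of states. The odds obtained in this way are later assembled into a posterior. We need neither step, because we apply RC once, as stated, to one explicit bet.\medskip

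Second, his Lemma 3 factors the priors into a marginal and likelihoods. It specifies two auxiliary sets by lists of eight and three conditions, with separate clauses where a denominator may vanish. Here both sets come from the affine formula (\ref{eq_priors}), which involves no division. One application of ISU to that formula yields both the posterior of one set and the positivity that RC requires of the other.\medskip

Third, his necessity argument passes from agreement of evaluation functions to agreement of sets of priors, which relies on a separation argument. We read $m(s)$ directly from the value of one extended act.

\subsection{The Number of Auxiliary Prior Sets}
Our proof refutes a wrong posterior of $V$ by applying the axioms to $V$ and two other members of $\mathcal{V}$, whatever the size of $S$. This number cannot be lowered in general.

\begin{proposition}\label{prop_two}
There exist $V\in\mathcal{V}$ and $\theta\in\Theta_V$ with the following property. For every $W\in\mathcal{V}$, some updating rule differs from CML at $(V,\theta)$ and satisfies all instances of IIS, RC and ISU that involve no extended evaluation function other than $V$ and $W$.
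\end{proposition}

\section{Conclusion}\label{sec_conclusion}
In Tang's framework, any departure from CML can be refuted with one bet and two auxiliary sets of priors that differ in the position of one atom. Each axiom has one task. ISU values the bet when the atom is attached to the realized signal, RC moves the atom to another signal, and IIS returns to the original priors.

\newpage
\section{Appendix}
\subsection{Appendix A: Proof of the Theorem}
\begin{proof}[Proof of Theorem \ref{thm_main}]
\textbf{(Necessity.)} Let the rule be CML. Since $m(s)=-V(-\one_{(s,\theta)})$, the functions $V$ and $W$ have the same $m(s)$ whenever $V\approx^E W$ and $(s,\theta)\in E$. This gives IIS. It also gives RC, because $V_\theta(y[s]z[t]w)=w$ is equivalent to $m(s)(y-w)+m(t)(z-w)=0$. Under the hypotheses of ISU, let the prior $p$ attain $V(f^*)$. As $M\le1$,
$$V(g^*)\le V(f^*)+\epsilon\,p(s,\theta)\le V_\theta(f^*|\theta)+\epsilon\,m(s)/M=V_\theta(g^*|\theta).$$

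\textbf{(Sufficiency.)} Assume the axioms, and suppose that some $V$, represented by $\mathcal{P}$, has a posterior $q\ne m/M$ at some $\theta\in\Theta_V$. Choose states $s,t$ with $q(s)<m(s)/M$ and $q(t)>m(t)/M$. Then $m(s)>0$, and the bet $h=m(t)\one_s-m(s)\one_t$ satisfies
\begin{equation}\label{eq_bet}
V_\theta(h)\le q(s)m(t)-q(t)m(s)<0.
\end{equation}

Fix a third state $r$ and a signal $\eta\ne\theta$. For $p\in\mathcal{P}$ and $\sigma\in\{\theta,\eta\}$, define
\begin{equation}\label{eq_priors}
p^\sigma=\sum_{u\in S}\Big[p(u,\theta)\,\delta_{(u,\theta)}+\big(m(u)-p(u,\theta)\big)\,\delta_{(u,\eta)}\Big]+(1-M)\,\delta_{(r,\sigma)}.
\end{equation}
Each $p^\sigma$ is a probability distribution with marginal $\nu=m+(1-M)\delta_r$, and $p\mapsto p^\sigma$ is affine. Hence $\{p^\sigma:p\in\mathcal{P}\}$ is simple and represents some $W^\sigma\in\mathcal{V}$. Since $m(s)>0$, we have $\theta\in\Theta_{W^\sigma}$. The priors $p$ and $p^\eta$ coincide on $S\times\theta$, while $p^\eta$ and $p^\theta$ differ only at state $r$. The expectation of $f^*[E]x$ depends only on the restriction of the prior to $E$, so
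\begin{equation}\label{eq_chain}
V\approx^{S\times\theta}W^\eta\qquad\text{and}\qquad W^\eta\approx^{\{s,t\}\times\Theta}W^\theta.
\end{equation}

Take any $u\in S$ and $\sigma\in\{\theta,\eta\}$ with $(u,\sigma)\ne(r,\eta)$. For $f^*=\one_{(u,\eta)}$ and $g^*=f^*+\one_{(u,\theta)}$,
$$W^\sigma(f^*)=\min_{p\in\mathcal{P}}\big(m(u)-p(u,\theta)\big)=0=W^\sigma_\theta(f^*|\theta),\qquad W^\sigma(g^*)=\nu(u).$$
By ISU, $W^\sigma_\theta(\one_u)\ge\nu(u)$. That is, every posterior of $W^\sigma$ at $\theta$ gives $u$ probability at least $\nu(u)$. For $u=s$ this bound is $m(s)>0$, so both $W^\eta_\theta$ and $W^\theta_\theta$ are strictly increasing on $\{s,t\}$. For $\sigma=\theta$ the bound holds at every state, and $\nu$ sums to one, so $\nu$ is the only posterior of $W^\theta$ at $\theta$. Thus
$$W^\theta_\theta(h)=m(s)m(t)-m(t)m(s)=0.$$
In view of (\ref{eq_chain}), RC with $w=0$ gives $W^\eta_\theta(h)=0$, and IIS then gives $V_\theta(h)=0$. This contradicts (\ref{eq_bet}).
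\end{proof}

\subsection{Appendix B: Other Proofs}
\begin{proof}[Proof of Proposition \ref{prop_two}]
We start from a rule that \citet[Appendix B]{tang} uses to show that IIS cannot be dropped. Its single posterior is proportional to $\sqrt{\mu(s)m(s)}$, where $\mu$ is the common marginal of the priors. Since $m\le\sqrt{\mu m}\le\mu$, this posterior is at least $m$ at every state. The verification of ISU in Appendix A applies to any single posterior with that property. The verification of RC also applies, because $\mu(s)$ is the value of $\one_{s\times\Theta}$, so agreement on $\{s,t\}\times\Theta$ fixes the weights of $s$ and $t$.\medskip

Let $V$ have a single prior with a uniform marginal, under which $\theta$ has likelihood $1/4$ at one state and $1$ at all others. The posterior odds of that state against any other are $1:4$ under CML and $1:2$ under the square-root rule.\medskip

Given $W$, modify the square-root rule by setting $W_\sigma=V_\sigma$ at every $\sigma\in\Theta_V$ with $V\approx^{S\times\sigma}W$. Each instance of an axiom concerns only one realized signal. At a modified signal, IIS and RC hold between $V$ and $W$ because their updates are equal. ISU holds there because $V$ and $W$ have the same vector $m$. At any other signal, IIS does not relate $V$ to $W$, while RC and ISU are inherited from the square-root rule. The update $V_\theta$ is unchanged, so it still differs from CML.
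\end{proof}

\noindent\textbf{The behavioral description of the domain.}
Tang requires both kinds of evaluation function to value each constant $x$ at $x$ and to satisfy continuity, certainty independence, monotonicity and uncertainty aversion. On a finite space, these conditions hold if and only if the function is the minimum of expectations over a nonempty, convex and closed set of distributions, and this set is unique \citep[Theorem 1]{gs89}.\medskip

He places two further conditions on $V$. The first is that $V$ depends on the payoffs at only finitely many signals. This reduces $S\times\Theta$ to a finite space and is our support condition. The second is that $V(\frac12f^*+\frac12g^*)=V(f^*)$ whenever $f^*$ and $g^*$ do not depend on the signal and have equal values. A common marginal implies this, since $V$ is then affine on such acts. Conversely, let $\alpha$ and $\beta$ be the least and greatest prior probabilities of $s\times\Theta$. The extended acts $\one_{s\times\Theta}-\alpha$ and $\beta-\one_{s\times\Theta}$ both have value zero, and their average is the constant $(\beta-\alpha)/2$. The condition therefore forces $\alpha=\beta$.\medskip

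Finally, Tang calls $\theta$ non-null if the payoff at some $(s,\theta)$ can affect $V$. It cannot if $m(s)=0$, and it can if $m(s)>0$, since $V(-\one_{(s,\theta)})=-m(s)$. His non-null signals are thus the members of our $\Theta_V$.

\end{document}
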